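# Vector states leak a constant number of bits per event in the Liang–Ding–Liu consensus protocol

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article determines how fast an initial state is disclosed by the event-triggered consensus protocol of Liang, Ding and Liu, in which every link carries independent white noise and the squared triggering threshold equals the consensus gain. The states lie in $\mathbb R^d$, the digraph has a spanning tree, and the gain is smooth, nonincreasing and slowly changing. For $d\ge2$ and arbitrary positive noise intensities, an eavesdropper who records all incoming links and one outgoing link of an agent asymptotically gains $\Theta(1)$ bits per event about a uniformly distributed initial state. A $q$-bit initial state is identified exactly, with high probability, after $O(q)$ expected events. For $d=1$, all links together reveal only $O(\log t)$ bits by time $t$. The cause is an instability of the closed loop: for $d\ge2$, two copies of an agent that receive identical signals separate exponentially fast, although the network reaches consensus. The proof combines a Gaussian representation of the threshold crossings with a monotone quadratic form.

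## I. Introduction

Consensus algorithms let robots, vehicles and power units agree on a value through local messages. These messages depend on data, such as initial positions, that the agents may wish to keep private. It is therefore important to know how much a listener learns while the algorithm runs.

Existing protections include encryption [2], perturbations that cancel over time or across edges [3], [4], and independent random noise. The last approach is usually assessed by differential privacy [5], [6], while mutual information provides another measure of leakage [7]. Finite privacy budgets over an infinite horizon have recently been obtained from channel noise alone [8] and in the presence of delays [9]. Both results concern time-triggered algorithms, and [9] names event-triggered communication as an open direction. A discrete-time event-triggered scheme is analyzed in [10].

In [1], Liang, Ding and Liu proposed a continuous-time protocol that combines a threshold trigger, independent white noise on each edge, and a stochastic approximation gain of the kind studied in [11]. They analyzed convergence, accuracy and Zeno behavior for scalar agents, but did not quantify privacy. The usual argument for a finite budget compares two copies of an agent that start at nearby states and receive the same messages. Under continuous communication, feedback drives these copies together. We show that for vector states the threshold trigger reverses this conclusion.

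Let $A(t)$ be the integral of the gain, which has the order of the expected number of events. Under Assumptions 1 and 2 below, the contributions are as follows.

1) For $d\ge2$, copies that start at distance $\Delta$ separate once $A(t)$ is a sufficiently large multiple of $1+\log(1/\Delta)$. The integrated squared difference of their outputs is then of order $A(t)$, except with exponentially small probability (Theorem 1). No condition on the size of the gain or the noise is needed.

2) For $d\ge2$, the incoming links and one outgoing link of an agent reveal $\Theta(A(t))$ bits about a uniform initial state (Theorem 2). The differential privacy budget has the same order, and shrinking the adjacency radius to $\Delta$ lowers our lower bound by only $\log(1/\Delta)$ (Corollary 1).

3) For $d=1$, or with a separate trigger for each coordinate, the leakage is $O(\log t)$ (Theorem 3). For power-law gains, recovering $q$ bits therefore takes exponentially many events in dimension one and linearly many in every higher dimension.

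The closest dynamical results known to us are [12], which exhibits chaotic inter-event times in certain noise-free linear systems, and [13], which proves contraction for reflected Brownian motions with common noise. Our proof borrows three general ideas: invariant cones [14], lower bounds on growth by averaging a logarithm [15], and negative moments of the distance between two trajectories [16].

Section II formulates the problem. Section III proves the main results, Section IV gives an example, and Section V concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\log^\pm x=\max\{\pm\log x,0\}$, and $I$ and $\mathrm{KL}$ denote mutual information and relative entropy. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, the network, the noise intensities, the gain and the other agents' initial states. They never depend on time or on the protected state.

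## II. Problem Statement

Consider $N$ agents on a digraph with weights $a_{ij}\ge0$, in-neighbor sets $\mathcal N_i=\{j:a_{ij}>0\}$ and Laplacian $\mathcal L$. Agent $i$ has state $x_i\in\mathbb R^d$ and holds $\tilde x_i(t)=x_i(t_{n,i})$ on $[t_{n,i},t_{n+1,i})$, where $t_{0,i}=0$. In integrated form, the protocol of [1] is

$$dY_{ji}=\tilde x_j\,dt+\sigma_{ji}\,dw_{ji},\qquad j\in\mathcal N_i,\tag{1}$$

$$dx_i=a(t)\sum_{j\in\mathcal N_i}a_{ij}\,(dY_{ji}-\tilde x_i\,dt),\tag{2}$$

$$t_{n+1,i}=\inf\{t>t_{n,i}:\|x_i(t)-x_i(t_{n,i})\|^2\ge a(t)\}.\tag{3}$$

Here $\sigma_{ji}>0$, and the $w_{ji}$ are independent standard Brownian motions in $\mathbb R^d$. The system is well posed for all continuous noise paths. Indeed, Gronwall's inequality makes the states uniformly continuous on bounded intervals, so triggering instants cannot accumulate.

From now on $i$ denotes the protected agent. Its initial state is $\theta\in\mathcal K=[0,1]^d$, and the other initial states are fixed. A random $\theta$ is always independent of the noise.

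**Assumption 1.** The digraph has a spanning tree. Agent $i$ has an in-neighbor and an out-neighbor $o$.

**Assumption 2.** The gain $a$ is positive, nonincreasing and continuously differentiable, and $\dot a/a^2\to0$.

**Remark 1.** Assumption 2 covers $a(t)=a_0(1+t)^{-\gamma}$ for $0\le\gamma<1$, though not the irregular gains also allowed in [1]. It implies $1/a(t)\le C(1+t)$, so $A(t)=\int_0^ta(u)\,du\to\infty$.

The eavesdropper knows the rule used by agent $i$. Its record $\mathcal O_t$ consists of $Y_{ji}$, $j\in\mathcal N_i$, and $Y_{io}$ on $[0,t]$. It is given neither the triggering instants nor the other initial states. The record of all links is denoted by $\mathcal Y_t$. We will use the following form of Girsanov's theorem.

**Lemma 1** ([17, Sec. 7.2]). *Let $dW=f(u,W)\,du+dB$, where $B$ is a standard Brownian motion and the causal functional $f$ is locally square integrable along every continuous path. On each finite horizon, the law of $W$ is equivalent to Wiener measure, with density $\exp(\int f^TdW-\frac12\int\|f\|^2du)$.*

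## III. Main Results

### A. Estimator design

For a candidate $\vartheta\in\mathcal K$, let $(x^\vartheta,\tilde x^\vartheta)$ solve (2)–(3) for agent $i$, starting from $\vartheta$ and driven by the recorded incoming signals. We call it a *replica*. It does not act on the network, and $\tilde x^\theta=\tilde x_i$. The eavesdropper computes the score

$$\ell_t(\vartheta)=\sigma_{io}^{-2}\Big(\int_0^t(\tilde x^\vartheta)^TdY_{io}-\frac12\int_0^t\|\tilde x^\vartheta\|^2du\Big).$$

Fix $\theta'\ne\theta$ and put $\Gamma_t=\int_0^t\|\tilde x^{\theta'}-\tilde x^\theta\|^2du$. Each drift in (1) is a causal functional of the signals, and only those on the links leaving $i$ depend on $\theta$. By Lemma 1, the laws $\mathbb P_\theta^t$ of $\mathcal Y_t$ satisfy

$$\mathrm{KL}(\mathbb P^t_\theta\|\mathbb P^t_{\theta'})=\frac12\sum_{l:\,i\in\mathcal N_l}\sigma_{il}^{-2}\;\mathbb E_\theta\Gamma_t.\tag{4}$$

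To study $\Gamma_t$, use the clock $s=A(t)$, and set $h(s)=\sqrt{a(t)}$ and $\beta=-h'/h$. The function $\beta=-\dot a/(2a^2)$ is bounded, nonnegative and tends to zero. The normalized error $y_j=(x_j-\tilde x_j)/h$ is reset to $0$ at the unit sphere, and otherwise obeys

$$dy_j=b_j\,ds+\sigma_j\,dB_j,\qquad b_j=\beta y_j-h^{-1}\sum_l\mathcal L_{jl}\tilde x_l.$$

Here $\sigma_j^2=\sum_la_{jl}^2\sigma_{lj}^2$. The Brownian motions $B_j$ are independent because they come from disjoint sets of edges. An agent without in-neighbors has $y_j\equiv0$.

Write $k=\mathcal L_{ii}>0$ and $y=y_i$, and let $y'$ be the normalized error of the replica started at $\theta'$. Define

$$z=\frac{x^{\theta'}-x_i}{h},\qquad \xi=y-y',\qquad D=z+\xi=\frac{\tilde x^{\theta'}-\tilde x_i}{h}.$$

An *event* is a triggering of agent $i$. A *firing* is a triggering of either agent $i$ or the replica. If there is no firing in $(S,S+u]$, then with $\varrho(u)=h(S)/h(S+u)$,

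$$z(S+u)=\varrho(u)\,[z(S)-kuD(S)],\qquad \xi(S+u)=\varrho(u)\,[\xi(S)+kuD(S)].\tag{5}$$

The process $z$ is continuous, and $\|\xi\|\le2$ gives $\frac{d}{ds}\|z\|\le(\beta-k)\|z\|+2k$. Hence $z$ and $D$ are bounded by a constant, and

$$\Gamma_t=\int_0^{A(t)}\|D\|^2ds\le CA(t).\tag{6}$$

We use a shorthand from [18]. Given a stopping time $S$, write $U\preceq U'$ if $\mathbb E[e^{\lambda(U-U')}\mid\mathcal F_S]\le1$ for some constant $\lambda>0$, and hence for all smaller ones. By Hölder's inequality, such relations can be added, chained and multiplied by positive constants. They imply the same inequality between conditional means, and they remain true when $S$ is replaced by an earlier stopping time. The next two lemmas are proved in the Appendix.

**Lemma 2.** *There is a continuous process $V\ge1$, a function of time and of the differences $x_j-x_i$, with $V(0)\le C$ and $\|x_j-x_i\|^2/h^2+\|b_j\|^2\le CV$. For finite stopping times $S\le S'$, put $J=\int_S^{S'}V\,ds$ and let $F$ count the firings in $(S,S']$. Then:*

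*(a) $V(S')+cJ\preceq V(S)+C(S'-S)$, and $V(S+u)\preceq e^{-cu}V(S)+C$ uniformly in $u\ge0$.*

*(b) $F\preceq C(1+J)$.*

*(c) Given $\mathcal F_S$, an event occurs in $(S,S+1]$ with probability at least $c$.*

In particular, $\mathbb E\|x_j(t)-x_i(t)\|^2\le Ca(t)$ in every dimension. Moreover, the number $\nu(t)$ of events up to time $t$ satisfies

$$c\lfloor A(t)\rfloor\le\mathbb E\nu(t)\le C(1+A(t)).\tag{7}$$

At time $0$ and just after each firing, one of $y,y'$ is zero and the other has norm $\|\xi\|$. At these times, define

$$g=1-\|\xi\|,\qquad R=\min\{1,\ \|z\|+\min(\|\xi\|,g)\}.$$

Thus $R$ also regards the copies as close when their states are close, one has just fired, and the other is about to. If both fire at once, we set $g=0$. For consecutive firing times $S<S^+$, counting $0$ as one, define the cost

$$\log^+\frac{R(S)}{\min\{R(S^+),g(S^+)\}}.$$

Let $X(S,S')$ be the sum of the costs between two firing times. At every firing in $(S,S']$, both $R$ and $g$ are at least $R(S)e^{-X(S,S')}$.

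**Lemma 3.** *Let $d\ge2$. Almost surely all costs are finite. For stopping times $S\le S'$ that are firing times, $X(S,S')\preceq C(1+J)$.*

By Lemma 2(c), the wait for the next event is $\preceq C$. So if $S'$ is no later than the third event after $S+u$, Lemmas 2 and 3 give

$$(S'-S)+V(S')+J+X(S,S')\preceq C\,(V(S)+u).\tag{8}$$

### B. Sensitivity analysis

We first describe the mechanism informally. Suppose that two close copies reach the sphere near a unit vector $n$. When one fires, the other is still at distance $|\zeta|$ from the sphere, where $\zeta\approx n^T\xi$. While the common noise covers this distance, it also moves sideways. As a result, $\xi$ is replaced by $\zeta v$, where $v$ is the point at which a Brownian motion from $0$ hits the hyperplane $\{v:n^Tv=1\}$.

Harmonic measure on a hyperplane is normalized solid angle. Hence $v$ has the law of $G/(n^TG)$, with $G$ a standard Gaussian vector. Combining this jump with (5) leads to the recursion

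$$\begin{aligned}z_{j+1}&=z_j-\kappa_j(z_j+\zeta_jv_j),\\ \zeta_{j+1}&=n_{j+1}^T\big[\zeta_jv_j+\kappa_j(z_j+\zeta_jv_j)\big],\end{aligned}\tag{9}$$

where $\kappa_j/k$ is the time between two events. The network influences $n_j$ and $\kappa_j$ in a complicated way, so we need a growth bound for arbitrary sequences.

**Lemma 4.** *Fix unit vectors $n_1,\dots,n_m\in\mathbb R^d$, numbers $\kappa_j>0$ and a starting point $(z_1,\zeta_1)$, with $d,m\ge2$. Let $\varphi_j$ be the angle between $n_j$ and $n_{j+1}$. Let $v_j=G_j/(n_j^TG_j)$, with independent standard Gaussian vectors $G_j$. If $\kappa_1\le1$ and $\sin\varphi_1\ge3/4$, then*

$$\mathbb E\log|\zeta_m|\ge\log\frac{3|\zeta_1|}{4}+\frac12\sum_{j=2}^{m-1}\log(1+\chi_j),\qquad \chi_j=\frac{2\kappa_j\sin^2\varphi_j}{1+4\kappa_j+\kappa_j^2}.$$

**Proof.** For $\mathbf u\in\mathbb R^d$, put $\hat z=(n_j^T\mathbf u)z$, $\hat\xi=\zeta\mathbf u$ and $\hat D=\hat z+\hat\xi$. Define the linear map

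$$\mathcal T_j(\mathbf u)(z,\zeta)=\big(\hat z-\kappa_j\hat D,\ \ n_{j+1}^T(\hat\xi+\kappa_j\hat D)\big).$$

It depends linearly on $\mathbf u$, and step $j$ of (9) is $\mathcal T_j(v_j)$. Therefore

$$\zeta_m=\frac{\Pi(G_1,\dots,G_{m-1})}{\prod_jn_j^TG_j},$$

where the multilinear form $\Pi(\mathbf u_1,\dots,\mathbf u_{m-1})$ is the last component of $\mathcal T_{m-1}(\mathbf u_{m-1})\cdots\mathcal T_1(\mathbf u_1)(z_1,\zeta_1)$.

For any vector $f$ and unit vector $\mathbf u$, rotation invariance gives

$$\mathbb E\log|f^TG_j|-\mathbb E\log|n_j^TG_j|=\log\|f\|\ge\log|f^T\mathbf u|.$$

Applying this to one variable at a time yields

$$\mathbb E\log|\zeta_m|\ge\log|\Pi(\mathbf u_1,\dots,\mathbf u_{m-1})|\tag{10}$$

for all deterministic unit vectors $\mathbf u_j$. We choose them so that the form $Q(z,\zeta)=\zeta^2-\|z\|^2$ grows.

Take $\mathbf u_1\perp n_1$ with $n_2^T\mathbf u_1=\sin\varphi_1$. After the first step,

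$$Q=\zeta_1^2\big[(1+\kappa_1)^2\sin^2\varphi_1-\kappa_1^2\big]\ge\tfrac9{16}\zeta_1^2.$$

For $j\ge2$, choose $\mathbf u_j$ so that $\hat\xi+\kappa_j\hat D$ is a multiple of $n_{j+1}$. This imposes $d-1$ homogeneous linear conditions, so a unit solution exists. Let $\psi$ and $\psi'$ be the angles that $\mathbf u_j$ makes with $n_j$ and $n_{j+1}$. The new value of the form is

$$Q^+=\|\hat\xi+\kappa_j\hat D\|^2-\|\hat z-\kappa_j\hat D\|^2=Q+\|z\|^2\sin^2\psi+2\kappa_j\|\hat D\|^2.$$

Projecting onto $n_{j+1}^\perp$ gives $|\zeta|\sin\psi'\le\kappa_j\|\hat D\|$. We also have $|\zeta|\le\|z\|+\|\hat D\|$ and $\sin\varphi_j\le\sin\psi+\sin\psi'$. Hence

$$|\zeta|\sin\varphi_j\le\|z\|\sin\psi+(1+\kappa_j)\|\hat D\|.$$

By the Cauchy–Schwarz inequality,

$$\zeta^2\sin^2\varphi_j\le\Big(1+\frac{(1+\kappa_j)^2}{2\kappa_j}\Big)(Q^+-Q).$$

Thus $Q^+\ge Q+\chi_j\zeta^2\ge(1+\chi_j)Q$. Since $\Pi^2$ is at least the final value of $Q$, the claim follows from (10). ∎

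**Remark 2.** The increment $\chi_j$ is positive exactly when there is feedback and consecutive exit directions are not collinear. The second condition cannot hold for $d=1$.

We next transfer this growth to the true system. Let $S$ be an event time, and let $S+\tau_1<S+\tau_2<\cdots$ be the subsequent event times. Let $n_j$ be the exit point of $y$ at $S+\tau_j$, and put $\kappa_j=k(\tau_{j+1}-\tau_j)$. With $\kappa_*=\min\{1,k/2\}$, call $j$ *good* if $\kappa_*/2\le\kappa_j\le\kappa_*$ and $\sin\varphi_j\ge3/4$.

Let $E_u$ be the set of outcomes on which the first two events after $S+u$ occur before $S+u+1$ and the first has a good index. Given an integer $H\ge2$, put $m=\min\{j:\tau_j>H\}$ on $E_0$, and $m=2$ otherwise. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $d\ge2$ and $\Psi=\log[R(S+\tau_m)/R(S)]$. For all $M,L>0$, there exist $H$ and $r_0\in(0,1)$ such that*

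$$\mathbb E\big[\min\{\Psi,1/r_0\}\mid\mathcal F_S\big]\ge L$$

*whenever $S\ge1/r_0$, $V(S)\le M$ and $R(S)\le r_0$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $d\ge2$. For all distinct $\theta,\theta'\in\mathcal K$ and all $t\ge0$,*

$$\mathbb P_\theta\{\Gamma_t\le cA(t)\}\le\frac{C\,e^{-cA(t)}}{\|\theta-\theta'\|}.$$

**Proof.** Let $U=\log(1/R)+\Lambda V\ge0$. We will choose constants $\Lambda,\Lambda',r_0,c_0$ and, for each event time $S\ge1/r_0$, a later event time $S'$ such that

$$U(S')-U(S)+c_0(S'-S)\preceq\Lambda'\int_S^{S'}\|D\|^2ds.\tag{11}$$

In the three cases below, means and probabilities are conditional on $\mathcal F_S$.

*Case 1: $V(S)>M$.* Let $S'$ be the first event after $S+1$. By (8) and Lemma 2,

$$X(S,S')+S'-S\preceq C_1V(S),\qquad V(S')\preceq e^{-c}V(S)+C_2.$$

Choose $\Lambda=2C_1/(1-e^{-c})$ and $M=\Lambda C_2/C_1$. Then

$$U(S')-U(S)+S'-S\preceq\Lambda C_2-C_1V(S)\le0.$$

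*Case 2: $V(S)\le M$ and $R(S)\le r_0$.* Let $S'=S+\tau_m$. This is either the second event after $S$ or the first event after $S+H$. By Lemma 2, $\mathbb EV(S')\le C_3$, with $C_3$ independent of $H$. Choose $H$ and $r_0$ by Lemma 5 with $L=\Lambda C_3+1$. Then

$$\Xi=\Lambda V(S')-\min\{\Psi,1/r_0\}$$

has mean at most $-1$.

*Case 3: $V(S)\le M$ and $R(S)>r_0$.* Let $S'$ be the third event after $S$, and let $S_1<S_2<S_3\le S'$ be the first three firings after $S$. By (8), with probability at least $3/4$ we have $X(S,S')+J\le C_4$. In that case, $g(S_1)$ and $g(S_2)$ are at least $g_0=r_0e^{-C_4}$. Also, within $[S,S']$ the drift moves either error by at most $C\sqrt{uC_4}$ in time $u$.

Choose $u_0\in(0,1)$ so small that this displacement is below $g_0/2$ for $u=u_0$. Require also that, with probability at least $3/4$, $\sigma_iB_i$ moves less than $g_0/2$ within time $u_0$ after each of $S_1$ and $S_2$. Then, with probability at least $1/2$, both $S_2-S_1$ and $S_3-S_2$ exceed $u_0$.

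At $S_2$ the vector $D$ jumps by a unit vector, so one of its one-sided limits has norm at least $1/2$. Between firings, $dD/ds=\beta D$. Hence $\int_S^{S'}\|D\|^2ds\ge cu_0$ with probability at least $1/2$. For large $\Lambda'$, the variable

$$\Xi=X(S,S')+\Lambda V(S')-\Lambda'\min\Big\{1,\int_S^{S'}\|D\|^2ds\Big\}$$

therefore has mean at most $-1$.

In Cases 2 and 3, we have $U(S')-U(S)-\Lambda'\int_S^{S'}\|D\|^2ds\le\Xi$. Moreover $\Xi\ge-C$, and $\Xi\preceq C$ by (8). Taylor's formula gives $\mathbb Ee^{\lambda\Xi}\le1-\lambda+C\lambda^2$ for small $\lambda$, so $\Xi\preceq-1/2$. By (8), $c_0(S'-S)\preceq1/2$ for a small $c_0\le1$. This proves (11).

Now let $T_1$ be the first event after $1/r_0$, and obtain $T_{n+1}$ from $T_n$ by the rule $S\mapsto S'$. For a small constant $p\in(0,1]$, (11) shows that

$$\mathcal M_n=\exp\Big(p\Big[U(T_n)+c_0T_n-\Lambda'\int_0^{T_n}\|D\|^2ds\Big]\Big)$$

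is a supermartingale. Applying (8) on $[0,T_1]$ gives $\mathbb E\mathcal M_1\le CR(0)^{-p}\le C/\|\theta-\theta'\|$.

Put $T=A(t)$, and let $n_*$ be the first index with $T_n\ge T/2$. The time $T_{n_*}$ is no later than the third event after $T/2+H+1/r_0$. Thus $\mathbb P\{T_{n_*}>T\}\le Ce^{-cT}$ by Lemma 2(c). If $T_{n_*}\le T$ and $\Gamma_t\le c_0T/(4\Lambda')$, then $\mathcal M_{n_*}\ge e^{pc_0T/4}$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

### C. Leakage analysis for vector states

Let $\mathcal K_q=\mathcal K\cap2^{-q}\mathbb Z^d$ be the set of states with $q$ binary places per coordinate.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $d\ge2$.*

*(a) For all $q\ge1$ and $\theta\in\mathcal K_q$, the state $\theta$ is the unique maximizer of $\ell_t$ over $\mathcal K_q$ with probability at least $1-C2^{(d+1)q}e^{-cA(t)}$. The constants do not depend on $q$.*

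*(b) The record $\mathcal O_t$ determines a set of volume at most $e^{-cA(t)}$ which, for every $\theta\in\mathcal K$, contains $\theta$ with probability at least $1-Ce^{-cA(t)}$.*

*(c) If $\theta$ is uniform on $\mathcal K$, then*

$$cA(t)-C\le I(\theta;\mathcal O_t)\le I(\theta;\mathcal Y_t)\le CA(t).$$

*The upper bound holds for every prior on $\mathcal K$.*

**Proof.** Under $\mathbb P_\theta$, we have $\ell_t(\theta')-\ell_t(\theta)=\mathcal M_t-\frac12\langle\mathcal M\rangle_t$, where

$$\mathcal M_t=\sigma_{io}^{-1}\int_0^t(\tilde x^{\theta'}-\tilde x^\theta)^Tdw_{io},\qquad\langle\mathcal M\rangle_t=\Gamma_t/\sigma_{io}^2.$$

The Cauchy–Schwarz inequality and Theorem 1 give, for some $c_1>0$,

$$\mathbb E_\theta e^{[\ell_t(\theta')-\ell_t(\theta)]/4}\le\big(\mathbb E_\theta e^{\mathcal M_t/2-\langle\mathcal M\rangle_t/8}\big)^{1/2}\big(\mathbb E_\theta e^{-\langle\mathcal M\rangle_t/8}\big)^{1/2}\le\frac{Ce^{-c_1A(t)}}{\|\theta-\theta'\|}.\tag{12}$$

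Summing over $\theta'\in\mathcal K_q\setminus\{\theta\}$ proves (a).

For (b), take

$$\mathcal C_t=\Big\{\vartheta\in\mathcal K:\ e^{\ell_t(\vartheta)/4}\ge e^{c_1A(t)/2}\int_{\mathcal K}e^{\ell_t(\theta')/4}d\theta'\Big\}.$$

Its volume is at most $e^{-c_1A(t)/2}$. Since $d\ge2$, the right side of (12) is integrable in $\theta'$. Markov's inequality then gives $\mathbb P_\theta\{\theta\notin\mathcal C_t\}\le Ce^{-c_1A(t)/2}$.

For (c), let $A(t)$ be large. The set $\{\theta\in\mathcal C_t\}$ has probability at least $1/2$ under the joint law of $(\theta,\mathcal O_t)$, and at most $e^{-c_1A(t)/2}$ under the product of the marginals. Data processing gives $I(\theta;\mathcal O_t)\ge c_1A(t)/4-\log2$. By convexity, $I(\theta;\mathcal Y_t)\le\sup_{\theta,\theta'}\mathrm{KL}(\mathbb P^t_\theta\|\mathbb P^t_{\theta'})$, so (4) and (6) give the upper bound. ∎

By (7) and part (a), $O(q)$ expected events suffice to identify a state in $\mathcal K_q$. By part (c) and Fano's inequality, no estimator improves this order.

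**Definition 1.** The record $\mathcal O_t$ is $(\epsilon,\delta)$-differentially private at radius $\Delta$ if $\mathbb P_\theta\{\mathcal O_t\in E\}\le e^\epsilon\,\mathbb P_{\theta'}\{\mathcal O_t\in E\}+\delta$ for all measurable $E$ and all $\theta,\theta'\in\mathcal K$ with $\|\theta-\theta'\|\le\Delta$.

**Corollary 1.** *Under the conditions of Theorem 2, for $\Delta\in(0,1]$ and $\delta\in(0,1)$, the least admissible $\epsilon\ge0$ satisfies*

$$cA(t)-\log\frac{1}{\Delta(1-\delta)}-C\le\epsilon\le CA(t)+\log\frac1\delta.$$

*The constants do not depend on $\Delta$ or $\delta$.*

**Proof.** Take $\|\theta-\theta'\|=\Delta$. By (12), comparing the two scores gives a test with both error probabilities at most $\alpha=Ce^{-c_1A(t)}/\Delta$. Hence $1-\delta\le(1+e^\epsilon)\alpha\le2e^\epsilon\alpha$, which is the lower bound.

For any pair of states, the log-likelihood ratio of $\mathcal Y_t$ has the form $\mathcal M_t+\frac12\langle\mathcal M\rangle_t$, where $\mathcal M$ is a $\mathbb P_\theta$-martingale with $\langle\mathcal M\rangle_t\le CA(t)$. Since $\mathbb E_\theta e^{\mathcal M_t-\langle\mathcal M\rangle_t/2}=1$, the log-likelihood ratio exceeds $CA(t)+\log(1/\delta)$ with probability at most $\delta$. This gives the upper bound. ∎

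### D. Leakage analysis for scalar states

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $d=1$. For every prior on $\mathcal K$,*

$$I(\theta;\mathcal Y_t)\le C\log(2+t).$$

*The same bound holds in any dimension if each coordinate has its own trigger (3).*

**Proof.** By (4) and (6), we may assume that $\omega=2+t$ is large. Put $T=A(t)$ and $r=\omega^{-12}$. Then $T\le C\omega$ and $1/h\le C\omega$ on $[0,T+1]$. We claim that $\mathbb E_\theta\Gamma_t\le C$ whenever $|\theta-\theta'|\le r^{3/2}$.

By Lemma 2 and Markov's inequality, with probability at least $1-C/\omega$ we have $V\le\omega^2$ on $[0,T+1]$ and at most $\omega^2$ firings there. Say that two consecutive firings form a *pair* if the two copies fire at the same endpoint of $[-1,1]$ within time $r^{3/2}$ of each other.

Suppose that the bounds just stated have held so far, and that all firings so far have come in pairs. Since $h$ is Lipschitz, each pair changes $hD$ by at most $Cr^{3/2}$. Outside the pairs, therefore, $|hD|\le C\omega^2r^{3/2}$. Integrating $d(hz)/ds=-khD$ gives $|hz|\le C\omega^3r^{3/2}$. Thus, outside the pairs,

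$$|\xi|\le|D|+|z|\le C\omega^4r^{3/2}\le r.$$

At the next firing, the other copy is consequently within $r$ of the same endpoint. While $V\le\omega^2$, the drift moves either error by at most $C\omega r^{3/2}\le r$ in time $r^{3/2}$. A new pair is then completed unless, during that time, $\sigma_iB_i$ fails to advance by $2r$ in the required direction or moves by $1/2$. By the reflection principle, this has conditional probability at most $Cr^{1/4}=C\omega^{-3}$.

A union bound shows that the pairing persists up to $T$ with probability at least $1-C/\omega$. Since $D$ is bounded,

$$\mathbb E_\theta\Gamma_t\le CT/\omega+Tr^2+C\omega^2r^{3/2}\le C.$$

Divide $\mathcal K$ into $\lceil r^{-3/2}\rceil$ equal intervals. The index of the interval containing $\theta$ has entropy at most $C\log\omega$. Given this index, the mutual information is at most $C$, by (4) and convexity. This proves the scalar bound. With separate triggers, the coordinates form $d$ scalar networks with independent noises, and their bounds add. ∎

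**Remark 3.** The one-shot idea of [6] removes the growth altogether. Let $kA(t_*)=1$. Suppose that agent $i$ holds $\tilde x_i=\theta$ on $[0,t_*)$, transmits at $t_*$, and only then starts to use (3). By (2), $x^\vartheta(t_*)$ does not depend on $\vartheta$, so all replicas coincide afterwards. Hence $\Gamma_t\le t_*\|\theta-\theta'\|^2$, and (4) gives $I(\theta;\mathcal Y_t)\le C$ in every dimension. The price is that the error bound in (3) is suspended until $t_*$.

## IV. Example

This comparison is analytical, and no simulation is involved. Consider planar agents on any digraph satisfying Assumption 1, with $\theta$ uniform. Take $a(t)=(1+t)^{-0.6}$, the exponent simulated in [1], so that $A(t)=2.5[(1+t)^{0.4}-1]$. Lemma 2, Theorems 2 and 3, and Fano's inequality give the following orders.

| | One trigger on the Euclidean norm | One trigger per coordinate |
|---|---|---|
| Mean-square disagreement | $O(t^{-0.6})$ | $O(t^{-0.6})$ |
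| Expected number of events | $\Theta(t^{0.4})$ | $\Theta(t^{0.4})$ |
| Bits disclosed | $\Theta(t^{0.4})$ | $O(\log t)$ |
| Expected events needed to identify a state in $\mathcal K_q$ | $\Theta(q)$ | at least $2^{\Omega(q)}$ |

The two implementations have the same convergence guarantee and the same order of communication. Their resistance to eavesdropping differs exponentially.

## V. Conclusion

Under Assumptions 1 and 2, the protocol of [1] is exponentially sensitive to an agent's initial state in every dimension $d\ge2$. It therefore discloses a constant number of bits per event, which is the largest order that the link noise permits. Scalar and coordinatewise triggers leak at most logarithmically in time, and a correctly timed first transmission makes the leakage bounded.

The lower bounds are information-theoretic. They require all incoming links of the agent, the estimator uses exhaustive search, and the rate constant is not explicit. The exact rate and the existence of an efficient estimator remain open.

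## Appendix

### Proof of Lemma 2

(a) By Assumption 1, zero is a simple eigenvalue of $\mathcal L$ and all other eigenvalues have positive real parts [19]. So $\dot x=-\mathcal Lx$ has a positive definite quadratic Lyapunov function $\Phi$ of the differences $x_j-x_i$. Since $\tilde x_j=x_j-hy_j$ and $\|y_j\|\le1$, Itô's formula and Young's inequality give

$$d\Phi\le(Ch^2-3c\Phi)\,ds+d\mathcal M',\qquad d\langle\mathcal M'\rangle\le Ch^2\Phi\,ds.$$

Choose $s_1$ with $2\beta\le c$ on $[s_1,\infty)$, and put $V=1+\Phi/h(\max\{s,s_1\})^2$. The stated pointwise bounds hold, and

$$dV\le(C-2cV)\,ds+d\mathcal M,\qquad d\langle\mathcal M\rangle\le CV\,ds.$$

For every $\lambda>0$, an increment of a continuous local martingale is $\preceq\lambda/2$ times the increment of its quadratic variation. A small $\lambda$ gives the first relation. The same argument for $e^{-c(S+u-s)}V(s)$ gives the second.

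(b) By (5), the drifts of $y$ and $y'$ differ by a bounded amount. The process $\|y\|^2+\|y'\|^2$ lies in $[0,2]$ and loses one unit per firing. Between firings, its drift is at most $CV$ and its quadratic variation has bounded rate. Hence $F\le2+CJ+\mathcal M''$, where $\mathcal M''$ is a martingale increment with quadratic variation at most $CJ$. This gives (b).

(c) Freeze $\tilde x_i$ at time $S$ and run the other agents. Their motion depends only on $\mathcal F_S$ and the $B_j$ with $j\ne i$, and it agrees with the true motion until the next event. Given these data, the first coordinate of $y(S+1)$ in the frozen system is Gaussian with variance at least $\sigma_i^2$. It lies outside $[-1,1]$ with probability at least $c$, whatever its mean. In that case an event has occurred. ∎

### Proof of Lemma 3

Consider one step $[S,S^+]$ with cost $X$. Condition on $\mathcal F_S$ and shift $S$ to $0$. Exchanging the copies only changes the signs of $z,\xi,D$, so we may assume $y(0)=0$. Continue $z(u)$, $\xi(u)$ and $D(u)$ as deterministic functions by (5), and put $y'=y-\xi$. These three functions have bounded speed until one time unit after the step ends.

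Suppose first that $y/\sigma_i$ is a standard Brownian motion. Its exit point $n$ from the unit ball is uniform and independent of the exit time $\tau$, which has a bounded density and a finite mean. For small $\eta>0$, put $r=\eta R(0)$. If $X\ge\log(1/\eta)$, one of the following occurs at the end of the step.

*(i) Both errors have norm at least $1-r$.* By Brownian scaling, with conditional probability at least $c$ the process $y$ then exits within time $r^2$, having moved by at most $3r$. Hence (i) has probability at most

$$C\,\mathbb P\big\{\big|\|n-\xi(\tau)\|-1\big|\le Cr\big\}.\tag{13}$$

Put $\mu=\|\xi(0)\|+\|D(0)\|\ge R(0)/2$. By (5), $\|\xi(\tau)\|\ge\|\xi(0)+k\tau D(0)\|$. The right side is below $\sqrt\eta\,\mu$ with probability at most $C\eta^{1/4}$. Indeed, if $\|D(0)\|\ge\eta^{1/4}\mu$, this confines $\tau$ to an interval of length $C\eta^{1/4}$. Otherwise it forces $\tau\ge c\eta^{-1/4}$.

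For the remaining values of $\tau$, the condition in (13) confines the component of $n$ along $\xi(\tau)$ to an interval of length $Cr/\|\xi(\tau)\|\le C\sqrt\eta$. For $d\ge2$, a component of $n$ falls in an interval of length $l$ with probability at most $C\sqrt l$. Thus (i) has probability at most $C\eta^{1/4}$.

*(ii) The error $y$ exits and $\|y'\|\le r$.* Then $\|n-\xi(\tau)\|\le r$, which has probability at most $Cr$.

*(iii) The error $y'$ exits, $\|y\|\le r$ and $\|z\|\le r$.* The step then ends in the deterministic set

$$\mathcal I=\{u\ge0:\ \|z(u)\|\le r,\ |\|\xi(u)\|-1|\le r\}.$$

If this set is nonempty, let $u_1$ be its minimum. For $u\in\mathcal I$, (5) gives $k(u-u_1)\|D(u_1)\|\le2r$, while $\|D(u_1)\|\ge1/2$. So $\mathcal I\subset[u_1,u_1+4r/k]$.

The function $\|z\|+\min\{\|\xi\|,|1-\|\xi\||\}$ is $C$-Lipschitz on $[0,1]$. It is at least $R(0)$ at time $0$ and at most $2r$ at $u_1$. Hence $u_1\ge cR(0)$. The first coordinate of $y(u_1)$ has density at most $C/\sqrt{u_1}$ and is independent of the later increments. Therefore (iii) has probability at most $C(r+\sqrt r)/\sqrt{u_1}\le C\sqrt\eta$.

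Together, these bounds give $\mathbb Ee^{X/8}\le C$ in the driftless case.

In the true system, $y$ has a drift $b$ with $\|b\|^2\le CV$. Let $Z$ be the Girsanov exponential that removes this drift on $[S,S^+]$. Stopping when $\int\|b\|^2ds$ reaches a given level, and letting the level increase, gives $\mathbb E[Ze^{X/8}]\le C$. Also, $Z^{-1}\exp(-\sigma_i^{-2}\int\|b\|^2ds)$ is a stochastic exponential and has mean at most one. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\exp\Big(\frac X{16}-C-C\int_S^{S^+}V\,ds\Big)\,\Big|\,\mathcal F_S\Big]\le1.$$

Multiplying over successive steps and stopping at $S'$ gives $X(S,S')\preceq C(F+J)$. Lemma 2(b) completes the proof. ∎

### Proof of Lemma 5

By the strong Markov property, we may fix the state at $S$ and measure time from $S$. The network part of this state consists of the vectors $y_j$ and $(\tilde x_j-\tilde x_i)/h$. It ranges over a bounded set when $V\le M$. Constants with subscript $M$ do not depend on $H$.

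*Step 1: Good indices occur at a positive rate.* For agents with in-neighbors, put $W_j=B_j+\sigma_j^{-1}\int b_j\,ds$. Each $y_j$ is obtained from $\sigma_jW_j$ by resetting at the sphere, and each reset moves $\tilde x_j$ by $hy_j$. So the drifts are causal functionals of $W=(W_j)$. On a bounded time interval, they are bounded by a constant times one plus the number of resets.

Let $\mathbb P_0$ be the law under which $W$ is a standard Brownian motion. By Lemma 1, the true law has a positive density process $Z$ with respect to $\mathbb P_0$. The drift bound makes $\log Z_1$ tight under $\mathbb P_0$, uniformly over states with $V\le M$. Also, $\mathbb P_0(E_0)\ge c$ for every starting value of $y$. Hence $\mathbb P(E_0)\ge c_M>0$ from every such state, whether or not the starting time is an event time.

By Lemma 2(a), there is an $M'$ with $\mathbb P\{V(u)>M'\}\le c_M/2$ for all $u$. The Markov property at time $u$ gives

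$$\mathbb P(E_0\cap E_u)\ge c_Mc_{M'}/2,\qquad u=1,2,\dots\tag{14}$$

*Step 2: Passage to a limit.* Fix $H$, and suppose that no $r_0$ works. Then there is a sequence of states with $V\le M$, $S\to\infty$ and $r=R(S)\to0$, together with levels $K_r\to\infty$, such that

$$\mathbb E^r\min\{\Psi,K_r\}<L.\tag{15}$$

Pass to a subsequence along which the network part converges, and construct all these systems from the same $W$ under $\mathbb P_0$. Since $y(0)=0$, the objects $\tau_j,n_j,E_u,m$ are fixed functions of $W_i$.

A Brownian path almost surely leaves the closed ball immediately after reaching the sphere. By induction, the reset times and exit points of the other agents therefore converge almost surely. A limiting starting point on the sphere corresponds to a reset at time zero. Since $\beta\to0$, the drifts converge in $L^2$ on bounded intervals. Thus $Z^r_{\tau_m}$ converges in probability to a function $Z^\infty$ of $W$.

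By (8), $\mathbb E^r|\log Z^r_{\tau_m}|\le C(1+\mathbb E^rJ)$ is bounded. The densities are therefore uniformly integrable, and

$$Z^r_{\tau_m}\to Z^\infty\quad\text{in }L^1(\mathbb P_0).\tag{16}$$

*Step 3: The limit obeys (9).* We work under $\mathbb P_0$, where the drift of $y'$ is bounded. All orders are in probability.

Initially $\|z\|\le r$, and either $\|\xi\|\le r$ or $y'$ is within $r$ of the sphere. In the second case, the replica fires after time $O(r^2)$, during which $y$ moves by $O(r)$. So in both cases $(z,\xi)=O(r)$ after time $O(r^2)$.

Suppose inductively that $(z,\xi)=O(r)$ at time $\tau_{j-1}+O(r^2)$, where $\tau_0=0$. By (5), this persists until the next firing time $\rho_j\le\tau_j$. Since $\|y(\rho_j-)\|\ge1-O(r)$, we have $\rho_j\to\tau_j$ and $y(\rho_j-)\to n_j$. Define

$$z_j^r=\frac{z(\rho_j)}r,\qquad\zeta_j^r=\frac{y(\rho_j-)^T\xi(\rho_j-)}r,\qquad W^{r,j}(u)=\frac{W_i(\rho_j+r^2u)-W_i(\rho_j)}r.$$

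Just before $\rho_j$, we have $\|y\|^2-\|y'\|^2=2r\zeta^r_j+O(r^2)$. The copy that has not fired is therefore at distance $r|\zeta_j^r|+O(r^2)$ from the sphere. Up to an error $O(r)$ in $\zeta_j^r$, it is the replica when $\zeta_j^r>0$ and the agent when $\zeta_j^r<0$.

On the scale of $W^{r,j}$, the drift vanishes and the sphere becomes a hyperplane with normal $n_j$. The hitting time of a hyperplane is continuous under these perturbations at almost every Brownian path. So the second firing follows after time $O(r^2)$. Its displacement is $r(|\zeta_j^r|v_j^r+o(1))$, where $|\zeta_j^r|v_j^r$ is the point at which $\sigma_iW^{r,j}$ hits $\{x:n_j^Tx=|\zeta_j^r|\}$. In either order of firing, the state afterwards is

$$z=r\,(z_j^r+o(1)),\qquad\xi=r\,(\zeta_j^rv_j^r+o(1)).$$

This continues the induction, and (5) shows that (9) holds up to $o(1)$. Since $\|v_j^r\|\ge1$, we also obtain

$$g(\rho_1)=r\,(|\zeta_1^r|+o(1)),\qquad R(\tau_m)\ge r\,(|\zeta_m^r|-o(1)).\tag{17}$$

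By tightness, we may assume that $(W,z_1^r,\zeta_1^r,W^{r,1},W^{r,2},\dots)$ converges in law. To identify the limit, fix $u$, remove the increments on $[\rho_j,\rho_j+r^2u]$ from $W_i$, and join the two remaining pieces. By the strong Markov property, $W^{r,j}|_{[0,u]}$ is independent of the collection formed by this joined path, the other $W_l$ and $\mathcal F_{\rho_j}$.

The joined path converges locally uniformly to $W_i$. With probability tending to one, $(z^r_1,\zeta^r_1)$ and the paths $W^{r,l}|_{[0,u]}$, $l<j$, are determined by time $\rho_j$. Hence the limits of the $W^{r,j}$ are independent Brownian motions, independent of $(W,z_1,\zeta_1)$.

Given $(W,z_1,\zeta_1)$, the limit $(z_j,\zeta_j)$ therefore follows (9) with independent $v_j$ distributed as in Lemma 4. By (16), the same convergence holds up to $\tau_m$ under the true laws, with the limit weighted by $Z^\infty$. This weight depends only on $W$, so it leaves the conditional laws unchanged. Write $\mathbb E^\infty$ for the weighted limit.

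*Step 4: Conclusion.* Let $X_2$ be the total cost up to $\tau_2$. By (8), $\mathbb E^rX_2\le C_M$. Outside $E_0$, we have $\Psi\ge-X_2$. Also $g(\rho_1)\ge re^{-X_2}$, so (17) and Fatou's lemma give $\mathbb E^\infty\log^-|\zeta_1|\le C_M$.

By (8), the negative parts of $\Psi$ are uniformly integrable. Using (17), Fatou's lemma and Lemma 4 on $E_0$, we obtain

$$\liminf\mathbb E^r\min\{\Psi,K_r\}\ge-2C_M+\log\frac34+\frac12\,\mathbb E^\infty\Big[\mathbf 1_{E_0}\sum_{j=2}^{m-1}\log(1+\chi_j)\Big].$$

On $E_0$, each $u\in\{1,\dots,H-1\}$ for which $E_u$ holds contributes a different good index to the sum. Good indices have $\chi_j\ge c$. By (14) and (16), the last term is at least $c'_M(H-1)$ for some $c'_M>0$. For large $H$, this contradicts (15). ∎
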